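# Global Convergence of Softmax Policy Gradient with Concave Utilities: A Coverage-Free Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient is routinely applied to concave functions of the occupancy measure, such as entropy or the negative Jensen–Shannon divergence to an expert. Existing guarantees for such objectives assume that the map from parameters to occupancies has a uniformly Lipschitz inverse, which fails for softmax. Even for ordinary discounted returns, the classical theorem assumes that every state is a possible initial state. We remove both assumptions. In every finite discounted MDP, exact softmax policy gradient with a small constant step converges to the optimal value of any smooth concave utility, with asymptotic error $O(|\mathcal S||\mathcal A|/(\eta t))$. The theorem also covers the usual entropy and imitation objectives, whose gradients are unbounded, without clipping or smoothing. The main tool is a proof that errors in asynchronous policy improvement do not accumulate. Finally, we show that the transient can last for a tower of exponentials of height almost $|\mathcal S|$, and we give a tower-type upper bound for linear utilities.

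## 1 Introduction

Reinforcement learning with general utilities maximizes a concave function of the state-action occupancy measure (Hazan et al. 2019; Zhang et al. 2020). It includes standard reinforcement learning, maximum entropy exploration, and generative adversarial imitation learning (GAIL) with an optimal discriminator (Ho and Ermon 2016). The simplest algorithm treats the gradient of the utility as a reward and takes a policy gradient step on a softmax policy.

Global guarantees for this algorithm are of two kinds. For linear utilities, Agarwal et al. (2021) prove convergence when the initial distribution has full support. They leave open whether this coverage condition can be dropped (Remark 5.1 of the arXiv version). For nonlinear utilities, Zhang et al. (2020, 2021) and Barakat, Fatkhullin, and He (2023) assume that the parameter-to-occupancy map can be inverted, at least locally, with a uniform Lipschitz constant.

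However, softmax has no such constant: doubling an occupancy requires a parameter change bounded away from zero, however small that occupancy is. The proof for linear utilities does not transfer either. It relies on the value of every state increasing at every step, and a changing reward destroys that property. For entropy and GAIL, the reward also tends to infinity near the boundary of the occupancy polytope.

Does the algorithm converge nevertheless? We show that it does. Proposition 1 shows that each state learns on its own clock, which never stops. Proposition 2 shows that the reward has a finite limit, and Proposition 3 replaces statewise monotonicity. Our contributions are as follows:

- We prove global convergence for concave utilities, with no coverage or invertibility assumption. The linear case answers the question of Agarwal et al.
- We obtain an asymptotic $1/t$ rate with no dependence on distribution mismatch, reward gaps or minimum action probabilities.
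- We show that, without coverage, the worst-case transient exceeds every tower of exponentials of fixed height.

## 2 Evidence of Stalling in Softmax Policy Gradient

In this section, we describe an example in which the algorithm appears to be stuck. The chain $\mathcal C_n$ has states $1,\dots,n$ and an absorbing state with zero reward. It starts at state 1 and has discount $\gamma=1-1/(2n)$.

At a state $i<n$, the action *stop* pays $1/4$ and leads to absorption. The action *go* pays $0$ and leads to $i+1$. At state $n$, the two actions pay $+1$ and $-1$, and both lead to absorption. The optimal value is at least $1/2$.

Under the uniform policy, state $n$ is worth zero, so every earlier state learns to stop. Informally, after a state has received total weight $\tau$, its probability of continuing is of order $1/\tau$. Its successor has therefore received weight of order $\log\tau$. This suggests two conclusions:

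- A state at depth $k$ learns on a clock that grows like a $k$-fold iterated logarithm.
- All these clocks still diverge, so the stall may eventually end.

We make both statements precise below.

## 3 Convergence without Coverage: A Clock View

We first fix notation, and then state the main theorem and the three results behind it.

### 3.1 Background and Notation

**Markov decision process.** Let $\mathcal S$ and $\mathcal A$ be finite with $|\mathcal A|\ge2$. Let $P$ be the transition kernel, $\gamma\in(0,1)$ the discount, and $\mu$ an arbitrary initial distribution. We delete the states that no policy can reach from $\mu$. Write $H=1/(1-\gamma)$, $N=|\mathcal S|H$, and $\exp^{(m)}$ for the $m$-fold exponential.

For a policy $\pi$, define
$$M^\pi=(I-\gamma P^\pi)^{-1},\qquad d^\pi=(1-\gamma)\mu M^\pi,\qquad \lambda^\pi(s,a)=d^\pi(s)\pi(a|s).$$
The occupancies $\lambda^\pi$ form a polytope $\Lambda$. For a reward $r$, let $V_r^\pi$ and $Q_r^\pi$ be the unnormalized discounted values, and let $A_r^\pi=Q_r^\pi-V_r^\pi$. We use the standard performance difference identities
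$$\langle r,\lambda^{\pi'}-\lambda^\pi\rangle=\langle\lambda^{\pi'},A^\pi_r\rangle,\qquad V_r^{\pi'}-V_r^\pi=M^{\pi'}\Big(\sum_a\pi'(a|\cdot)A_r^\pi(\cdot,a)\Big).\tag{1}$$

**Softmax policy gradient.** Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and $J(\theta)=F(\lambda^{\pi_\theta})$, where $F$ is concave. A subscript $t$ refers to the policy $\pi_{\theta_t}$ and the reward $r_t=\nabla F(\lambda_t)$. Gradient ascent is
$$\theta_{t+1}=\theta_t+z_t,\qquad z_t=\eta g_t,\qquad g_t(s,a)=\partial_{s,a}J(\theta_t)=\lambda_t(s,a)A_t(s,a).\tag{2}$$
Every $\lambda_t$ is strictly positive, and $\sum_a g_t(s,a)=0$ for every $s$. Concavity and (1) give
$$F(\lambda')-F(\lambda_t)\le\langle\lambda',A_t\rangle\qquad\text{for all }\lambda'\in\Lambda.\tag{3}$$

### 3.2 Global Convergence for Concave Utilities

The following definition allows the reward to be unbounded. A *site* is either a single pair $\{(s,a)\}$ or a whole state $\{s\}\times\mathcal A$.

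**Definition 1 (Admissible Utility).** A utility is admissible if, for some possibly empty family $\mathcal E$ of sites,
$$F(\lambda)=G(\lambda)+\sum_{E\in\mathcal E}\phi_E(\lambda(E)),$$
and the following conditions hold.

1. $G$ is concave and differentiable on an open convex set containing $\Lambda$, and $\nabla G$ is Lipschitz on $\Lambda$.
2. Each $\phi_E$ is strictly concave and $C^2$ on $(0,1]$, with $\phi_E'(0+)=+\infty$ and $x|\phi_E'(x)|+x^2|\phi_E''(x)|$ bounded. We set $\phi_E(0)=\phi_E(0+)\in[-\infty,\infty)$.
3. The state of every site in $\mathcal E$ is the end of a path $s_0,a_0,\dots,s_k$ with $\mu(s_0)>0$. For each $i<k$ on this path, $P(s_{i+1}|s_i,a_i)>0$, and $\mathcal E$ contains $\{(s_i,a_i)\}$ or $\{s_{i+1}\}\times\mathcal A$.

Every smooth concave utility is admissible, with $\mathcal E=\emptyset$. Condition 3 always holds if $\mu$ has full support. For arbitrary $\mu$, it holds for entropy and for imitation of any expert in the same MDP, deterministic or stochastic (Supplementary Material D).

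**Theorem 1.** *Let $F$ be admissible and $F^*=\max_\Lambda F$. Then $\nabla J$ is $\beta$-Lipschitz for some finite $\beta$. For every $\theta_0$ and every $0<\eta\le1/\beta$, the iterates (2) satisfy $F(\lambda_t)\to F^*$, and*
$$\limsup_{t\to\infty}\;t\,\big(F^*-F(\lambda_t)\big)\le\frac{|\mathcal S||\mathcal A|}{2\eta}.$$

**Proof.** See Supplementary Material A.2.

**Remark 1.** The order $1/t$ cannot be improved, even for linear utilities (Mei et al. 2020). The maximizer need not be unique, and it may lie on the boundary of $\Lambda$.

For a fixed reward, the argument needs no restriction on the step size.

**Corollary 1.** *Let $F(\lambda)=\langle r,\lambda\rangle$. For every $\mu$, $\theta_0$ and $\eta>0$, we have $V_t(s)\to V^*(s)$ at every reachable state.*

**Proof.** See Supplementary Material A.3.

### 3.3 Controlling Changing and Unbounded Rewards

Fix a state $s$ and set
$$u_t(a)=e^{-\theta_t(s,a)},\qquad Z_t=\sum_a\frac1{u_t(a)},\qquad c_t=\frac{\eta d_t(s)}{Z_t},\qquad\sigma_t=\sum_{i<t}c_i.$$
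We call $\sigma_t$ the *clock* of $s$. Let $\xi(z)=(1-e^{-z})/z>0$, with $\xi(0)=1$. Since $\pi_t(a|s)=1/(u_t(a)Z_t)$, the update (2) gives
$$u_{t+1}(a)=u_t(a)-c_tA_t(s,a)\,\xi(z_t(s,a)),\qquad \eta\lambda_t(s,a)=\frac{c_t}{u_t(a)},\qquad\prod_au_t(a)=\prod_au_0(a).\tag{4}$$
In these coordinates, every action responds to its advantage at a comparable rate, however unlikely the action is.

**Proposition 1.** *Suppose that $(z_t)$ is bounded, that $A_t(s,\cdot)$ is bounded below, and that $\sum_td_t(s)=\infty$. Then every action $a$ satisfies $\sum_t\lambda_t(s,a)=\infty$ and $\liminf_tA_t(s,a)\le0$.*

**Proof.** See Supplementary Material B.1.

An exploding reward would create a permanently positive advantage, which leads to the next result.

**Proposition 2.** *Under the assumptions of Theorem 1, $r_t$ converges to a finite vector.*

**Proof.** See Supplementary Material B.2.

This alone does not make the values converge. A frequently visited state can make arbitrarily many slightly wrong updates while a rarely visited state barely moves. We need an error bound that does not depend on the number of updates.

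**Proposition 3.** *There are constants $L\ge1$ and $C\ge0$, depending only on $|\mathcal S|$, $|\mathcal A|$ and $\gamma$, with the following property. Fix a reward $\bar r$ and any sequence of policies with $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{z_t(s,a)}$. Let $\bar V_t$ and $\bar A_t$ be their values and advantages under $\bar r$, and let $f_t=\sum_s\bar V_t(s)$. Suppose that, for some $\epsilon>0$ and all $p\le t<q$,*

- *$\|\bar V_{t+1}-\bar V_t\|_1\le\epsilon$, and*
- *$z_t(s,a)\bar A_t(s,a)\ge0$ whenever $|\bar A_t(s,a)|>\epsilon$.*

*Then*
$$\|\bar V_q-\bar V_p\|_1\le L(f_q-f_p)+C\epsilon.$$

**Proof.** See Supplementary Material B.3.

### 3.4 Length of the Transient

We now return to the stall of Section 2.

**Theorem 2.** *Let $F$ be linear with rewards in $[-1,1]$, and let $\theta_0=0$.*

*(a) On $\mathcal C_n$ with $n\ge16$ and $0<\eta\le16n$, we have $V^*(1)-V_t(1)\ge1/4$ whenever*
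$$\eta t<\exp^{(n-\lceil2\log_2n\rceil-5)}(1).$$

*(b) In any MDP, let $\omega$ be the least positive number among the $\gamma P(s'|s,a)$ and $(1-\gamma)\mu(s)$. If $0<\eta\le1/(2H)$ and $0<\epsilon<1$, then $\|V^*-V_t\|_\infty\le\epsilon$ whenever*
$$\eta t\ge\exp^{(m)}\!\Big(\frac{16H|\mathcal A|}{\omega\epsilon}\Big),\qquad m=(3|\mathcal S|+2)\Big\lceil H\log\frac{4H}{\epsilon}\Big\rceil.$$

**Proof.** See Supplementary Material C.

## 4 Conclusion

Exact tabular softmax policy gradient converges globally for smooth concave utilities and for the standard entropy and imitation objectives. It needs no coverage of the state space, although without coverage the transient can have tower length. We have not treated sampled gradients, or unbounded rewards that violate condition 3 of Definition 1. The exact height of the worst-case tower also remains open.

---

# Supplementary Material

## A Analysis of Global Convergence

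### A.1 Two Basic Lemmas

**Lemma 1.** *If $F$ is admissible, then $\nabla J$ is $\beta$-Lipschitz for some finite $\beta$. For $\eta\le1/\beta$,*
$$F(\lambda_{t+1})\ge F(\lambda_t)+\tfrac\eta2\|g_t\|_2^2.\tag{5}$$
*In particular, $g_t\to0$, $\pi_{t+1}-\pi_t\to0$ and $\lambda_{t+1}-\lambda_t\to0$.*

*Proof.* Write $M=M^\pi$, and let $T_y$ be the hitting time of $y$. The strong Markov property gives $M(x,y)\le H\,\mathbb E_x\gamma^{T_y}$ and $M(x,z)\ge \mathbb E_x[\gamma^{T_y}]M(y,z)$. Hence
$$M(x,y)M(y,z)\le H\,M(x,z),\tag{6}$$
and so $M^2\le NM$ entrywise.

Let dots denote derivatives along a unit direction in $\theta$. For softmax, $|\dot\pi|\le2\pi$ and $|\ddot\pi|\le4\pi$ entrywise. Differentiating the inverse and using $\gamma MP^\pi\le M$, we obtain
$$|\dot M|\le2M^2\le 2NM,\qquad|\ddot M|\le8M^3+4M^2\le12N^2M.$$
Thus $|\dot\lambda|+|\ddot\lambda|\le C_0\lambda$ entrywise, for a constant $C_0$ independent of $\theta$.

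It follows that $G(\lambda^{\pi_\theta})$ has a Lipschitz gradient. The second derivative of $\phi_E(\lambda(E))$ equals $\phi_E''\,\dot\lambda(E)^2+\phi_E'\,\ddot\lambda(E)$, which is bounded by condition 2. This proves smoothness, and (5) is the usual ascent inequality. Since $F$ is bounded above, $g_t\to0$. The last two claims follow because $\pi$ and $\lambda$ are Lipschitz in $\theta$. ∎

**Lemma 2.** *If $\pi'(a|s)\propto\pi(a|s)e^{z(s,a)}$ and $z(s,a)A_r^\pi(s,a)\ge0$ for all $(s,a)$, then $V_r^{\pi'}\ge V_r^\pi$.*

*Proof.* At each state, $\sum_a\pi'A_r^\pi$ is a positive multiple of $\sum_a\pi A_r^\pi e^z=\sum_a\pi A_r^\pi(e^z-1)\ge0$. Now apply (1). ∎

### A.2 Proof of Theorem 1

**Step 1: the advantages converge.** Let $\bar r=\lim r_t$, which exists by Proposition 2, and use the notation of Proposition 3. We have
$$\|A_t-\bar A_t\|_\infty\le2H\|r_t-\bar r\|_\infty\to0,$$
and $z_t$ has the sign of $A_t$. Also $\bar V_{t+1}-\bar V_t\to0$, by Lemma 1 and uniform continuity of the value in the policy.

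For each $\epsilon>0$, Proposition 3 therefore applies to all sufficiently large $p$ and all $q\ge p$. In particular, $f_q\ge f_p-C\epsilon/L$. Since $f_t$ is bounded and $\epsilon$ is arbitrary, $f_t$ converges. Proposition 3 then shows that $\bar V_t$ is Cauchy. Hence $A_t$ has a finite limit $A_\infty$.

**Step 2: the limit is nonpositive.** If $\mu(s)>0$, then $d_t(s)\ge(1-\gamma)\mu(s)$, so $\sum_td_t(s)=\infty$. Moreover,
$$d_t(s')\ge\gamma P(s'|s,a)\lambda_t(s,a).\tag{7}$$
By Proposition 1 and (7), the property $\sum_td_t(s)=\infty$ passes from a state to all its successors. It thus holds at every state. Proposition 1 now gives $A_\infty\le0$. Applying (3) to a maximizer of $F$ shows that $\delta_t:=F^*-F(\lambda_t)\to0$.

**Step 3: the rate.** Fix $\kappa>1$. For every large $t$, some maximizer $\lambda^*$ satisfies $\lambda^*\le\kappa\lambda_t$ entrywise. Otherwise, take a convergent subsequence of the exceptional $\lambda_t$. Its limit is a maximizer by Step 2 and satisfies the inequality far enough along the subsequence, a contradiction.

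The entries of $g_t$ sum to zero, so (3) gives
$$\delta_t\le\kappa\sum_{s,a}\max\{g_t(s,a),0\}=\frac\kappa2\|g_t\|_1\le\frac\kappa2\sqrt{|\mathcal S||\mathcal A|}\,\|g_t\|_2.$$
By (5), $\delta_{t+1}\le\delta_t-b\delta_t^2$, where $b=2\eta/(\kappa^2|\mathcal S||\mathcal A|)$. Either $\delta_t$ is eventually zero, or $1/\delta_{t+1}\ge1/\delta_t+b$ for all large $t$. Thus $\limsup t\delta_t\le1/b$. Let $\kappa\downarrow1$. ∎

### A.3 Proof of Corollary 1

By Lemma 2, $V_t$ is nondecreasing for every $\eta>0$. It is bounded, so $A_t$ converges and $z_t$ is bounded. These are the only facts used to obtain $A_\infty\le0$ in Step 2 above. The second identity in (1), with $\pi'$ optimal, gives $V_t\to V^*$. ∎

## B Analysis of Changing and Unbounded Rewards

### B.1 Proof of Proposition 1

The factors $\xi(z_t(s,a))$ lie between two positive constants. By (4) and the lower bound on the advantages, $u_t(a)\le C_1(1+\sigma_t)$ for some constant $C_1$.

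Suppose that $\sigma_t$ is bounded. Then all $u_t(a)$ are bounded above. Their product is constant, so they are also bounded away from zero. Thus $Z_t$ is bounded, and $\sum_tc_t=\sum_t\eta d_t(s)/Z_t=\infty$, a contradiction. Therefore $\sigma_t\to\infty$.

The first claim follows by summing
$$\eta\lambda_t(s,a)\ge\frac{\sigma_{t+1}-\sigma_t}{C_1(1+\sigma_t)}\ge\frac1{C_1}\log\frac{1+\sigma_{t+1}}{1+\sigma_t}.$$
If $\liminf A_t(s,a)>0$, then (4) and $\sigma_t\to\infty$ force $u_t(a)\to-\infty$. This is impossible because $u_t(a)>0$. ∎

### B.2 Proof of Proposition 2

**Step 1: $\nabla G(\lambda_t)$ and every $\lambda_t(E)$ converge.** By Lemma 1, $F(\lambda_t)$ increases to a finite limit $F_\infty$. Let $\bar\lambda$ be a limit point of $\lambda_t$, so that $F(\bar\lambda)=F_\infty$. Along the corresponding subsequence, $A_t=g_t/\lambda_t\to0$ on the support of $\bar\lambda$. By (3), $F(\lambda')\le F_\infty$ for every $\lambda'\in\Lambda$ supported in that set.

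Let $\hat\lambda$ be another limit point with the same support. The last inequality and concavity show that $F$ is constant on the segment $[\bar\lambda,\hat\lambda]$. Each concave summand of $F$ is then affine on this segment. Strict concavity gives $\bar\lambda(E)=\hat\lambda(E)$ for all $E\in\mathcal E$.

Since $G$ is affine on the segment, $\hat\lambda$ maximizes $G-\langle\nabla G(\bar\lambda),\cdot\rangle$ on the open domain of $G$, just as $\bar\lambda$ does. Hence $\nabla G(\hat\lambda)=\nabla G(\bar\lambda)$.

There are finitely many supports. The bounded sequence $(\nabla G(\lambda_t),(\lambda_t(E))_{E\in\mathcal E})$ thus has finitely many limit points. Its increments tend to zero, so it converges.

**Step 2: every $\lambda_t(E)$ has a positive limit.** By conditions 1 and 2, there is $R\ge0$ such that $r_t\ge-R$ entrywise and $\langle r_t,\lambda_t\rangle\le R$. Let $V_t^+,Q_t^+\ge0$ be the values for the reward $r_t+R$. This shift leaves the advantages unchanged. By (6),
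$$d_t(s)V_t^+(s)\le\sum_x\mu(x)V_t^+(x)\le2RH.$$

Call $s$ *persistent* if $\inf_td_t(s)>0$. At a persistent state, $V_t^+(s)$ is bounded, so $A_t(s,\cdot)\ge-V_t^+(s)$ is bounded below. By Proposition 1, no $Q_t^+(s,a)$ tends to infinity. On the other hand,
$$Q_t^+(s,a)\ge r_t(s,a)+R,\qquad Q_t^+(s,a)\ge\gamma P(s'|s,a)\min_{a'}\big(r_t(s',a')+R\big),$$
and $\lambda_t(E)\to0$ would force $r_t\to+\infty$ on $E$. Therefore $\lim\lambda_t(E)>0$ whenever $E\in\mathcal E$ is a pair at a persistent state, or a whole state that succeeds a persistent state.

Every state in the support of $\mu$ is persistent. The preceding conclusion and (7) propagate persistence along each path in condition 3. The state of every site in $\mathcal E$ is thus persistent, and all limits $\lim\lambda_t(E)$ are positive. Each $\phi_E'$ is continuous on $(0,1]$, so $r_t$ has a finite limit. ∎

### B.3 Proof of Proposition 3

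Rescale $\bar r$ so that $\epsilon=1$. In this proof we drop the bars and write $\|\cdot\|$ for the $\ell_1$ norm. The advantage $r(s,a)+\gamma PV(s,a)-V(s)$ is a 1-Lipschitz function of $V$ in this norm.

Call a pair $(s,a)$ *$K$-tied* on $[x,y]$ if $|A_t(s,a)|\le K$ for some $x\le t<y$. We prove the following statement by induction on $k$.

> There are $K,L\ge1$ and $C\ge0$, depending only on $k$ and $N$, such that every subinterval $[x,y]$ of $[p,q]$ with at most $k$ pairs that are $K$-tied satisfies $\|V_y-V_x\|\le L(f_y-f_x)+C$.

The case $k=|\mathcal S||\mathcal A|$ is the proposition. For $k=0$, take $K=L=1$ and $C=0$. All updates then have the correct sign, so $V_y\ge V_x$ by Lemma 2.

Assume the statement for $k$, with constants $K,L,C$. Set
$$B=3(C+L+1),\qquad D=(4L+2)N(K+2B),\qquad U=D+2B,\qquad K'=N(K+U).$$
Consider an interval $I$ whose set $\mathcal T$ of $K'$-tied pairs has at most $k+1$ elements. Define
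$$w(x,y)=2L(f_y-f_x)-\|V_y-V_x\|.$$
By the triangle inequality, $w$ is superadditive over adjacent intervals. We will show that $w(I)\ge-D-2C$. This proves the statement for $k+1$, with constants $K'$, $2L$ and $D+2C$.

**Step 1: split $I$ into rounds.** Starting from the left, end a round at the first time at which $k+1$ pairs are $K$-tied on it. The next round starts at that time. Since $K\le K'$, these pairs are exactly the elements of $\mathcal T$. The final incomplete piece has at most $k$ pairs that are $K$-tied, so it has $w\ge-2C$.

The induction hypothesis applies to a round with its last step removed. That step changes $V$ by at most 1. Hence every subinterval $[x,y]$ of a round satisfies
$$\|V_y-V_x\|\le L(f_y-f_x)+B/3.\tag{8}$$

Let $h$ be the diameter of $\{V_t\}$ over a round $[i,j]$, attained at times $x\le y$. Adding (8) over $[i,x]$, $[x,y]$ and $[y,j]$ gives $h\le L(f_j-f_i)+B$. Consequently,
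$$w(i,j)\ge h-2B,\qquad |A_t(s,a)|\le K+h\quad\text{for }(s,a)\in\mathcal T,\ i\le t\le j.\tag{9}$$
Call the round *small* if $h<2B$ and *large* if $h\ge U$. A round that is not small has $w\ge0$. A large round has $w\ge D$.

**Step 2: a run without large rounds has $w\ge-D$.** If the run contains no small round, the claim is immediate. Otherwise, let $x$ be the start of its first small round and $y$ the end of its last small round. It suffices to show that $w(x,y)\ge-D$.

At each state appearing in $\mathcal T$, fix one action $a_s$ with $(s,a_s)\in\mathcal T$. Let $\tilde\pi_t$ play $a_s$ at these states and follow $\pi_t$ elsewhere. Denote its values and advantages by $\tilde V_t$ and $\tilde A_t$. By (1),
$$\|\tilde V_t-V_t\|\le N\max_{(s,a)\in\mathcal T}|A_t(s,a)|.$$
By (9), this is at most $K'$ throughout $[x,y]$. At the two endpoints it is at most $N(K+2B)$.

At a state not appearing in $\mathcal T$, every action has $|A_t|>K'\ge1$ for $x\le t<y$. There $\tilde A_t$ has the sign of $A_t$, so $z_t\tilde A_t\ge0$. At the other states, $\tilde\pi_t$ does not change. Lemma 2 therefore gives $\tilde V_y\ge\tilde V_x$. Using the bound at the endpoints,
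$$w(x,y)\ge(2L-1)\|\tilde V_y-\tilde V_x\|-(4L+2)N(K+2B)\ge-D.$$

**Step 3: sum the pieces.** If $I$ has $\ell$ large rounds, the remaining rounds form at most $\ell+1$ runs. Thus
$$w(I)\ge\ell D-(\ell+1)D-2C=-D-2C.\qquad∎$$

## C Analysis of the Transient

Write $\tau_t(s)=\eta\sum_{j<t}d_j(s)$.

### C.1 Proof of Theorem 2(a)

Let $T$ be the first time with $V_T(n)>1/4$. It is finite by Corollary 1. By Lemma 2, $V_t(n)\ge0$. For $t<T$, backward induction then gives $0\le V_t(i)\le1/4$ for all $i$. Since $V^*(1)\ge\gamma^{n-1}\ge1/2$, it suffices to bound $T$ from below.

For $i<n$, let $x_t=\theta_t(i,\text{stop})-\theta_t(i,\text{go})$, and let $q_t=1/(1+e^{x_t})$ be the probability of continuing. For $t<T$,
$$x_{t+1}-x_t=2\eta d_t(i)q_t(1-q_t)\Delta_t,\qquad\Delta_t=\tfrac14-\gamma V_t(i+1)\in\big[\tfrac1{8n},\tfrac14\big].$$
In particular, $q_t\le1/2$. Since $d_t(i+1)=\gamma d_t(i)q_t$, summing over $t$ gives
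$$\tau_T(i)\ge2\tau_T(i+1),\qquad x_T\ge\frac{\tau_T(i+1)}{8n}.$$

The increment of $x_t$ is at most $\eta d_t(i)e^{-x_t}/2$. It is also at most $\eta d_t(i)/8\le1$, because $d_t(i)\le1/(2n)$. Using $e^v-1\le2v$ on $[0,1]$, we get $e^{x_{t+1}}-e^{x_t}\le\eta d_t(i)$. Hence
$$\tau_T(i)\ge\exp\!\big(\tau_T(i+1)/(8n)\big)-1.\tag{10}$$

At state $n$, the logit difference $v_t$ grows by at most $\eta d_t(n)$ per step, and $V_t(n)=\tanh(v_t/2)\le v_t/2$. Thus $\tau_T(n)>1/2$.

Let $k=\lceil2\log_2n\rceil+4$ and $b_i=\tau_T(i)/(16n)$. The doubling inequality gives $\tau_T(n-k)\ge8n^2$, so $b_{n-k}\ge n/2\ge\log(32n)$. Whenever $b_{i+1}\ge\log(32n)$, inequality (10) gives
$$b_i\ge\frac{e^{2b_{i+1}}}{32n}\ge e^{b_{i+1}}.$$
Therefore $\eta T\ge b_1\ge\exp^{(n-k-1)}(1)$. ∎

### C.2 Proof of Theorem 2(b)

Here $|A_t|\le2H$ and $|z_t|\le1$, so $\xi(z_t)\in[1/2,2]$. For a state $s$ with clock $\sigma_t$, put $y_t(s)=1+4H\sigma_t$. By (4), $u_t(a)\le y_t(s)$ and $\prod_au_t(a)=1$. Hence $1\le Z_t\le|\mathcal A|y_t(s)^{|\mathcal A|-1}$. Summing as in B.1 and using (7), we obtain
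$$\tau_t(s)\le|\mathcal A|\,y_t(s)^{|\mathcal A|},\qquad\tau_t(s')\ge\frac{\omega}{4H}\log y_t(s)\quad\text{for each successor }s'\text{ of }s.$$
States in the support of $\mu$ also satisfy $\tau_t(s)\ge\omega\eta t$.

Let $X=16H|\mathcal A|/(\omega\epsilon)$ and $Y\ge X$. Then $4H|\mathcal A|Y^{|\mathcal A|}/\omega\le Y^{Y+1}\le\exp^{(2)}(Y)$. So $y_t(s)\ge\exp^{(3)}(Y)$ implies $y_t(s')\ge Y$ at each successor. Similarly, $\eta t\ge\exp^{(3)}(Y)$ implies $y_t\ge Y$ on the support of $\mu$. Following paths from that support,
$$\eta t\ge\exp^{(3|\mathcal S|)}(Y)\quad\Longrightarrow\quad y_t(s)\ge Y\text{ for all }s.\tag{11}$$

Now fix a time $T$. Put $\alpha=\|V^*-V_T\|_\infty$, $Y=\max\{X,\eta T\}$ and $\zeta=\epsilon/(2H)$. Since $\sigma_T\le\eta T$, we have $y_T(s)\le Y^2$.

Suppose that $V_{T'}(s)<V^*(s)-\gamma\alpha-\zeta$ for some $T'\ge T$. The values are nondecreasing, so an optimal action $a$ has $A_t(s,a)>\zeta$ throughout $[T,T']$. By (4),
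$$0<u_{T'}(a)\le y_T(s)-\frac{\zeta}{8H}\big(y_{T'}(s)-y_T(s)\big).$$
Hence $y_{T'}(s)<(1+16H^2/\epsilon)Y^2\le Y^4\le e^Y$. By (11), this is impossible once $\eta T'\ge\exp^{(3|\mathcal S|+1)}(Y)$.

Allowing for rounding, the error is thus at most $\gamma\alpha+\zeta$ at some time $T'$ with $\eta T'\le\exp^{(3|\mathcal S|+2)}(Y)$. Start from $T=0$, where $\alpha\le2H$, and repeat this step $k=\lceil H\log(4H/\epsilon)\rceil$ times. The error is then at most $2H\gamma^k+H\zeta\le\epsilon$, and it never increases afterwards. ∎

## D Representative Utilities

Let $\rho$ be the occupancy measure of an expert in the same MDP, or the discounted empirical measure of its trajectories. At a site $E$, write $x=\lambda(E)$ and $\varrho=\rho(E)$.

| Utility | Sites | Reward $\phi_E'(x)$ |
|---|---|---|
| State-action entropy | all pairs | $-\log x-1$ |
| State entropy | all states | $-\log x-1$ |
| $-D_{\rm JS}(\lambda,\rho)$ | pairs with $\varrho>0$ | $\frac12\log\frac{x+\varrho}{2x}$ |
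| Hellinger affinity $\sum\sqrt{\lambda\rho}$ | pairs with $\varrho>0$ | $\frac12\sqrt{\varrho/x}$ |
| $-D_{\rm KL}(\rho\Vert\lambda)$ | pairs with $\varrho>0$ | $\varrho/x$ |
| $-D_{\rm KL}(\lambda\Vert\rho)$, for $\rho>0$ | all pairs | $\log(\varrho/x)-1$ |

Condition 2 follows by differentiating the last column. Pairs with $\varrho=0$ contribute only linear terms, which belong to $G$. Condition 3 holds for entropy because every state is reachable. It holds for imitation because every pair visited by the expert is reached through pairs visited by the expert. Positive combinations of admissible utilities are admissible.

With the optimal discriminator $D^*=\rho/(\rho+\lambda)$, the GAIL reward $-\log(1-D^*)$ equals twice the Jensen–Shannon reward plus a constant. Theorem 1 therefore applies to this form of GAIL.

## E Related Works

For linear utilities, Agarwal et al. (2021) prove convergence under a full-support initial distribution. We use two of their observations: logit sums are conserved, and sign-consistent updates improve every state. Mei et al. (2020) obtain a $1/t$ rate whose constant depends on coverage and on the least probability assigned to an optimal action. Liu, Li, and Wei (2024) allow any constant step size.

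Laroche and Tachet des Combes (2021) prove convergence of softmax updates with general state weights, provided that each state receives infinite total weight. Proposition 1 shows that the on-policy weights have this property automatically. The related principle that softmax methods try every action infinitely often is due to Mei et al. (2024) for stochastic bandits and to Robertson et al. (2025) for finite-horizon MDPs. All these works use a fixed reward. Li et al. (2023) prove a lower bound of $\eta^{-1}|\mathcal S|^{2^{\Omega(H)}}$ iterations with a uniform initial distribution. Theorem 2 shows how much longer convergence can take from a single initial state.

For general utilities, Zhang et al. (2020, 2021) and Barakat, Fatkhullin, and He (2023) exploit concavity in the occupancy measure under the invertibility assumptions described in Section 1. Barakat et al. (2024) establish gradient domination for the direct tabular parameterization. Lin, Magd, and Vaswani (2026) treat linear function approximation under separability and locality assumptions. Several of these works cover sampled gradients, which we do not. To our knowledge, Theorem 1 is the first global convergence result for unmodified softmax policy gradient with general concave utilities that does not assume invertibility, even when the initial distribution has full support.
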